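\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{example*}{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\boxn}[1]{\|#1\|_{\square}}

\title{Identification from Subgraph Regressions:\\ Five Agents Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subgraph regression gives the probability that a small group of agents
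forms a pattern of links, as a function of their covariates. This paper
asks how large the groups must be for these regressions to reveal the
whole process that formed the network. Without covariates, no fixed size
is enough. With a continuous covariate, I show that the generic answer is
five. More generally, consider outcomes defined on $r$ agents, with
nonparametric latent heterogeneity and shocks at every level. The
distribution of the data on $\max\{2r,r+3\}$ agents determines its
distribution on any number of agents, among all exchangeable models. The
only hypothesis is a completeness condition, which holds for a generic
smooth model and in the logit model with degree heterogeneity. The number
is sharp: for a generic model with binary outcomes, one agent fewer does
not suffice. For a single large network, it follows that (i) a model that
fits the five-agent subgraphs fits subgraphs of every size, and (ii)
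complete models can be told apart by small trees, which remain frequent
when degrees are bounded.
\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical work on networks relies on small subgraphs. Their frequencies
serve as moments for estimating models of network formation
\citep{bickel2011}, as the source of bounds in models of strategic linking
\citep{sheng2020}, and as the basis of tests \citep{wding2026}.
\citet{ding2026} shows how to estimate these frequencies nonparametrically
as functions of the agents' covariates, at a rate that does not
deteriorate with the size of the subgraph. All of these methods stop at
some fixed size, and so they raise the same question. What is lost by
stopping? Could two models agree on every triad and every tetrad, at all
covariate values, and still generate different networks? This paper finds
the size at which, generically, nothing more is lost.

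I work in the model of \citet{ding2026}. Each agent has observed
covariates and a latent characteristic. Each group of $r$ agents has an
outcome, which depends on its members and on shocks attached to all of its
subgroups. A network is the case $r=2$. Write $Q_p$ for the joint
distribution of the covariates and outcomes of $p$ agents. Knowing $Q_p$
amounts to knowing the covariate distribution and the regression functions
of all outcomes built from $p$ agents. I say that the model is
\emph{determined by $p$ agents} if no other exchangeable process has the
same $Q_p$. The rival process is otherwise unrestricted. It may have more
latent heterogeneity, additional shocks to pairs or larger groups, and an
aggregate shock, such as a random choice among equilibria.

The theory of graph limits gives little reason to expect a finite answer.
For a binary network without covariates, $Q_p$ is a finite list of
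numbers. A homogeneous random graph is determined by four agents
\citep{cgw1989}. A block model with $K$ types is determined by a number of
agents that grows with $K$ \citep{lovaszsos2008}; \citet{gkp2024} show
that $4K^2-K$ are enough. Once the types form a continuum, models
determined by finitely many agents are exceptional, and they make up a
meagre set in $L^2$ \citep{lovaszszegedy2011}. For $r\ge3$ there is more
to determine, since pairs and larger subgroups carry latent variables of
their own.

Covariates reverse this conclusion. I prove three results, all concerning
the number
\[
p^*:=\max\{2r,\;r+3\},
\]
which is five for networks and $2r$ for larger groups. First, under a
completeness condition, the model is determined by $p^*$ agents
(Theorem~\ref{thm:main}). The condition requires that the outcomes of one
additional agent be informative about the latent variables of a given
group. Second, if the covariates have a density, completeness holds for a
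generic smooth model with binary outcomes (Theorem~\ref{thm:generic}).
Third, a generic model is not determined by $p^*-1$ agents
(Theorem~\ref{thm:sharp}). The threshold is therefore exactly $p^*$, and
it does not depend on how rich the latent heterogeneity is.

There are two lessons for the analysis of a single network. The first is
that variation in covariates can replace subgraph size. A researcher who
matches the five-agent subgraph regressions of a complete model has
matched its subgraph probabilities of every size. Agreement on dyads,
triads and tetrads gives no such guarantee. The second is that, if
attention is restricted to complete models, trees on at most four agents
carry all the information. This matters because sparse networks contain
many small trees and few cycles. For block models whose link probabilities
vary nonparametrically with covariates, I use this fact to attain the
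minimax rate of a researcher who observes the types, even when the average
degree is bounded (Theorem~\ref{thm:rate}).

The main difficulty is that the rival need not be complete. The usual
argument, which inverts an integral operator in each of two models, is
therefore unavailable. Instead I build a copy of the true latent variables
inside the rival, and then show that the rival's remaining randomness is
irrelevant. When $r\ge3$, the copies obtained from overlapping groups must
agree, and the copy of a pair shock must be independent of agent
characteristics that exist only in the rival. Checking this directly would
take a number of agents exponential in $r$. I reach $2r$ by letting one
agent probe many subgroups at once, and by splitting the relevant
configuration into two halves that can be handled separately.

The results connect three literatures. The first concerns latent variable
models. \citet{huschennach2008} identify a continuous latent variable from
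three measurements under completeness, and \citet{andrews2017} shows that
completeness is typical among bivariate distributions.
\citet{vandermeulenscott2019} prove that a finite mixture with linearly
independent components is determined among all finite mixtures by four
draws from the same component. The first step of my proof is a continuous
counterpart of their result. The second literature studies identification
of block models \citep{amr2011}. The closest paper is
\citet{jochmans2024}, who identifies a weighted block model from networks
of a fixed size under a rank condition. There the number of types is
finite, outcomes are dyadic, and identification is within the class of
block models. \citet{kitamuralaage2024} estimate block models with
covariates by first classifying the agents, which requires growing
degrees. The third literature is that on quasirandomness.
\citet{chunggraham1990} show that $2r$ vertices determine a homogeneous
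random hypergraph. I use the box norms of \citet{gowers2007} and a
convexity inequality of the kind in \citet{hatami2010}.
Theorem~\ref{thm:main} says that for $r\ge3$ the number that suffices for
a constant model also suffices for a generic nonparametric one.

Section~\ref{sec:framework} sets out the model and the completeness
condition. Section~\ref{sec:threshold} gives the three main theorems,
Section~\ref{sec:single} applies them to a single network, and
Section~\ref{sec:conclusion} lists open questions. The Appendix contains
the proofs.

\section{Subgraph regressions and completeness}\label{sec:framework}

Fix $r\ge2$ and index the agents by $\mathbb N$. The agent primitives
$\Xi_i=(X_i,U_i)$ are i.i.d., with $X_i\in\mathbb R^{d_X}$ observed and
$U_i$ latent. Every set $B$ of agents with $2\le|B|\le r$ has a shock
$V_B$, whose law depends only on $|B|$. The shocks are independent of each
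other and of the agent primitives. It is convenient to write
$V_{\{i\}}:=\Xi_i$. Each ordered tuple of $r$ distinct agents has the real
outcome
\begin{equation}\label{eq:model}
Y_{i_1\dots i_r}
=H\Bigl(\bigl(V_{\{i_a:\,a\in B\}}\bigr)_{\varnothing\ne B\subseteq[r]}\Bigr),
\end{equation}
where $H$ is measurable and $[r]:=\{1,\dots,r\}$. This is the model of
\citet{ding2026}, except that I do not normalize the latent variables to
be uniform. They take values in arbitrary standard Borel spaces, they may
be discrete or degenerate, and $U_i$ may depend on $X_i$. Redundant
randomness can thus be left out.

An \emph{exchangeable array} is any collection $(X_i',Y'_{i_1\dots i_r})$,
indexed in the same way, whose law is unchanged when finitely many agents
are permuted. Let $Q_p$ be the law, under \eqref{eq:model}, of the
covariates of agents $1,\dots,p$ and of all outcomes among them.

\begin{definition}\label{def:determined}
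The model is \emph{determined by $p$ agents} if every exchangeable array
that has law $Q_p$ on agents $1,\dots,p$ has law $Q_n$ on agents
$1,\dots,n$ for every $n$.
\end{definition}

For a finite set $b$ of agents, collect the primitives below the top level
in
\[
Z_b:=(V_B:\ \varnothing\ne B\subseteq b,\ |B|<r).
\]
For $j\notin b$, let $O_{b,j}$ consist of the covariates of the agents in
$b\cup\{j\}$ and the outcomes of those tuples in $b\cup\{j\}$ that contain
$j$. I think of agent $j$ as probing the group $b$, and of $O_{b,j}$ as
what the probe records.

\begin{assumption}[Completeness]\label{as:complete}
For $|b|=r-1$ and for $|b|=2r-3$, if $E[\phi(Z_b)^2]<\infty$ and
$E[\phi(Z_b)\mid O_{b,j}]=0$ a.s., then $\phi(Z_b)=0$ a.s.
\end{assumption}

This is the $L^2$-completeness familiar from nonparametric instrumental
variables, with the covariates and outcomes of agent $j$ as instruments.
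It places no restriction on smoothness or dimension. When $r=2$, both
sizes equal one, and the assumption concerns only the distribution of
$U_1$ given $(X_1,X_2,Y_{12},Y_{21})$. I call a model that satisfies it
\emph{complete}.

\begin{example}[Network formation]\label{ex:network}
Let $r=2$ and $D_{ij}=\mathbf1\{V_{\{i,j\}}\le g(\Xi_i,\Xi_j)\}$, with
uniform shocks and a symmetric graphon $g$. Then $Q_p$ is described by the
law of $X_i$ and by the probability of each labeled graph on $p$ agents
given their covariates. The labels matter, since I keep track of which
covariate belongs to which position. The indicator of a labeled graph is a
polyadic outcome, so the estimator of \citet{ding2026} applies to it.
Define the \emph{degree profile}
\[
\gamma(x,u;y):=E[g((x,u),\Xi_2)\mid X_2=y].
\]
The model is complete if, for almost every $x$, no nonzero function of
$U_1$ is orthogonal to $\gamma(x,U_1;y)$ for almost all $y$, conditionally
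on $X_1=x$. With finitely many types, it is enough that the profiles of
the types be linearly independent functions of $y$.

For a case with continuous types, take the logit model with degree
heterogeneity \citep{graham2017},
\[
g(\Xi_1,\Xi_2)=\Lambda\bigl(\theta(X_1,X_2)+U_1+U_2\bigr),
\]
where $\Lambda$ is the logistic distribution function. Suppose $U_i$ is
independent of $X_i$ and has a finite moment generating function near
zero; a location shift that depends on $X_i$ can be absorbed in $\theta$.
Suppose also that $\theta(x,X_2)$ has no atoms for almost every $x$. This
model is complete. Indeed, if $\phi$ is orthogonal to the profile at $x$,
the analytic function $t\mapsto E[\phi(U_1)\Lambda(t+U_1+U_2)]$ has
uncountably many zeros, so it vanishes. Differentiate and take Fourier
transforms. The transform of $\Lambda'$ has no zeros, so
$E[\phi(U_1)e^{isU_1}]\,E[e^{isU_2}]=0$ for all $s$. The first factor is
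analytic in a strip and is zero near $s=0$, and hence $\phi=0$.
\end{example}

Some condition of this kind is needed. Suppose
$g=\theta(X_1,X_2)U_1U_2$, with $0<\theta\le1$ and $U_i$ uniform and
independent of $X_i$. Then $Q_p$ depends on the law of $U_i$ only through
its first $p-1$ moments, and no finite $p$ determines the model.

\section{The number of agents needed}\label{sec:threshold}

Section~\ref{sec:sufficiency} shows that $p^*$ agents determine a complete
model. Section~\ref{sec:generic} shows that almost all smooth models, in
the sense of Baire, are complete. Section~\ref{sec:sharp} shows that $p^*$
cannot be lowered.

\subsection{Sufficiency}\label{sec:sufficiency}

\begin{theorem}[Determination by $p^*$ agents]\label{thm:main}
Under Assumption~\ref{as:complete}, model \eqref{eq:model} is determined
by $p^*=\max\{2r,r+3\}$ agents.
\end{theorem}

The proof, given in Appendix~\ref{app:main}, also identifies the latent
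structure. It shows that any Aldous--Hoover representation of an array
with law $Q_{p^*}$ contains variables with the joint law of
$(V_B)_{|B|<r}$. Given all the primitives of that representation below the
top level, its outcomes depend on these variables exactly as in
\eqref{eq:model}. The argument has three parts.
\begin{enumerate}[label=(\roman*)]
\item \emph{Copying the latent variables.} Let four agents probe the same
group of $r-1$ agents. Their joint moments show that the correspondence
between probes in the model and probes in the rival preserves inner
products and multiplication. It is therefore induced by a copy of the
group's latent variables. This uses $r+3$ agents.
\item \emph{Independence.} The copies from overlapping groups agree, and
each copy is independent of everything at lower levels in the rival. This
uses $2r$ agents.
\item \emph{No residual structure.} The rival could still depend on
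latent variables other than the copies. Any such dependence would strictly
increase a box norm, which is a moment of $2r$ agents.
\end{enumerate}

\begin{example*}[Example~\ref{ex:network} continued]
For a network, part (i) uses stars with up to four leaves, part (ii) uses
two disjoint links, and part (iii) uses the path and the cycle on four
agents. The five-agent subgraph regressions of the logit model thus reveal
the distribution of degree heterogeneity. They also reveal that there is
no aggregate shock and no other latent source of homophily, although the
rival is allowed both.
\end{example*}

\subsection{Completeness is generic}\label{sec:generic}

If outcomes are continuous, their own variation can deliver completeness.
Binary outcomes are the harder case, because the variation must then come
from the covariates. Consider outcomes on unordered sets $e$ of $r$ agents,
\begin{equation}\label{eq:binary}
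Y_e=\mathbf1\{V_e\le W(Z_e)\},
\end{equation}
where $V_e$ is uniform and $W$ is invariant under permutations of the
agents in $e$. For this subsection, let $X_i$ have a density on
$[0,1]^{d_X}$, $d_X\ge1$. Let $U_i$ and all the shocks be uniform on
$[0,1]$, with $U_i$ independent of $X_i$. Then $Z_e$ takes values in a
cube. Let $\mathcal W$ be the set of permutation-invariant $C^\infty$
functions from this cube to $(0,1)$, with the topology of uniform
convergence of each derivative. It is a Baire space. A property is
\emph{generic} if it holds on a countable intersection of dense open
subsets.

\begin{theorem}[Genericity]\label{thm:generic}
For every $r\ge2$, a generic $W\in\mathcal W$ satisfies
Assumption~\ref{as:complete}.
\end{theorem}

Appendix~\ref{app:generic} gives the proof. One scalar covariate is
enough, however many latent coordinates there are. The reason is that
probing agents with different covariates supply infinitely many different
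measurements, and $W$ can be perturbed separately for each of them.

\subsection{Sharpness}\label{sec:sharp}

The next result needs neither smoothness nor completeness, and the latent
variables may again have any distribution.

\begin{theorem}[Fewer agents do not suffice]\label{thm:sharp}
Consider model \eqref{eq:binary} with $c\le W\le1-c$ for some $c>0$.
\begin{enumerate}[label=(\roman*)]
\item The model is not determined by $2r-1$ agents.
\item If $r=2$ and the degree profile $\gamma(X_1,U_1;X_2)$ is not a.s.\
a function of $(X_1,X_2)$, the model is not determined by four agents.
\end{enumerate}
In both cases there is a rival of the form \eqref{eq:binary}.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Part (i) adapts the parity
construction from hypergraph quasirandomness to an arbitrary model. In
part (ii), each agent of the rival is an affine combination of two agents
of the model. The weights are random and sometimes negative, and they are
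chosen so that no subgraph with maximum degree three can detect them.

Every $W\in\mathcal W$ is bounded away from zero and one. When $r=2$ and
$U_i$ is not a function of $X_i$, completeness forces the profile to
depend on $U_1$. The three theorems therefore combine as follows.

\begin{corollary}[The generic threshold]\label{cor:threshold}
For a generic $W\in\mathcal W$, the least number of agents that determines
the model is $5$ if $r=2$, and $2r$ if $r\ge3$.
\end{corollary}

\section{Implications for a single network}\label{sec:single}

\subsection{Dense networks}\label{sec:dense}

Theorem~\ref{thm:main} concerns infinite arrays and exact equality of
distributions. Both can be relaxed. Let $\Delta$ denote the bounded
Lipschitz distance between distributions.

\begin{prop}[Stability]\label{prop:stable}
Suppose Assumption~\ref{as:complete} holds. For every $p$ and
$\varepsilon>0$ there are $\delta>0$ and $N_0$ with the following property.
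If an exchangeable array on $N\ge N_0$ agents, with $N=\infty$ allowed, has
marginals $Q_n'$ and $\Delta(Q'_{p^*},Q_{p^*})<\delta$, then
$\Delta(Q'_p,Q_p)<\varepsilon$.
\end{prop}

Any observed network becomes exchangeable when its agents are labeled at
random, and $Q'_p$ is then the empirical distribution of its $p$-agent
subgraphs with their covariates. The proposition therefore applies to
every large network, whatever process formed it, including a game with
strategic interaction. A discrepancy from a complete model at any fixed
size must show up among five agents. Likewise, suppose the data come from
a complete model. Any sequence of fitted exchangeable models that is
consistent for $Q_{p^*}$ is then consistent for every $Q_p$.

\subsection{Sparse networks}\label{sec:sparse}

Return to Example~\ref{ex:network}, but let the link probability be
$\rho_Ng(\Xi_i,\Xi_j)$ for a known $\rho_N\in[1/N,1]$. The case
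$\rho_N=1/N$ gives bounded average degree. For a graph $F$ on $[p]$, write
\[
t_F(w):=E\Bigl[\prod_{ab\in F}g(\Xi_a,\Xi_b)\Bigm|(X_1,\dots,X_p)=w\Bigr].
\]
When degrees are bounded, there are too few copies of $F$ to estimate
$t_F$ by counting if $F$ contains a cycle. Trees are enough if the rival is
also complete.

\begin{prop}[Identification from trees]\label{prop:trees}
Suppose two complete graphons have the same covariate distribution, and
the same $t_F$ for every tree $F$ on at most four agents. Then they have
the same $t_F$ for every graph $F$.
\end{prop}

With finitely many types, this identification result leads to an optimal
estimator. Let $U_i\in[K]$ for a known $K\ge2$. Write
$\pi_k(x):=P(U_i=k\mid X_i=x)$ and $g_{kl}(x,x'):=g((x,k),(x',l))$, and let
$f_X$ be the covariate density. Fix points $w_1,\dots,w_p$, $p\ge2$, and a
known bounded vector function $\zeta$ of the covariates. Define
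$\mu_k(x):=E[\gamma(x,k;X_2)\zeta(X_2)]$.

\begin{assumption}[Smoothness and rank]\label{as:block}
The functions $f_X$, $\pi_k$ and $g_{kl}$ have H\"older norm of order
$\beta$ at most $L$. At each $w_a$, the numbers $f_X(w_a)$ and $\pi_k(w_a)$
are at least $1/L$, and the matrix $(\mu_1(w_a),\dots,\mu_K(w_a))$ has $K$
singular values that are at least $1/L$.
\end{assumption}

\begin{theorem}[Minimax rate at any sparsity]\label{thm:rate}
Let
\[
\epsilon_N:=N^{-\beta/(2\beta+d_X)}+(N^2\rho_N)^{-\beta/(2\beta+2d_X)}.
\]
There are estimators of all $\pi_k(w_a)$ and $g_{kl}(w_a,w_b)$, $a\ne b$,
whose largest error, after relabeling the types at each $w_a$, is
$O_p(\epsilon_N)$ uniformly under Assumption~\ref{as:block}. Suppose some
model satisfies the assumption with a smaller $L$ and has
$0<g_{kl}(w_1,w_2)<1$ for all $k,l$. Then no estimator has a faster
uniform rate, even if the types are observed.
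\end{theorem}

The results of this section are proved in Appendix~\ref{app:single}. The
estimator combines kernel regressions for stars and paths with the moment
inversion used for finite mixtures \citep{anandkumar2014}, and it never
classifies an agent. Each $t_F(w)$ is a polynomial in the estimated
quantities, so it inherits the rate $\epsilon_N$. For example, the
conditional density of five-agent cliques can be estimated at a polynomial
rate from a network that, with probability tending to one, contains none.

\section{Conclusion}\label{sec:conclusion}

For a generic model with a continuous covariate, subgraph regressions on
$\max\{2r,r+3\}$ agents contain all the information in the distribution of
the data, and smaller ones do not. Three questions are left open. I do not
know which incomplete models are determined by finitely many agents.
Proposition~\ref{prop:stable} gives no rate, and a rate with continuous
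types will depend on how ill-posed the completeness condition is. Finally,
the proofs use labeled patterns, and it would be useful to know how many
agents are needed when only isomorphism classes are recorded.

\appendix

\section{Notation}\label{app:notation}

A \emph{rival} is an exchangeable array with law $Q_{p^*}$ on $p^*$
agents. Its variables carry primes. By the Aldous--Hoover theorem
\citep[Theorem 7.22]{kallenberg2005}, there are i.i.d.\ uniform variables
$\alpha_C$, indexed by the finite sets $C\subset\mathbb N$ including
$\varnothing$, with the following property. The covariate $X_i'$ is a fixed
function of $(\alpha_\varnothing,\alpha_{\{i\}})$, and
$Y'_{i_1\dots i_r}$ is a fixed function of
$(\alpha_{\{i_a:a\in B\}})_{B\subseteq[r]}$. Put
\[
\F_b:=\sigma(\alpha_C:C\subseteq b),\qquad
\partial\F_b:=\sigma(\alpha_C:C\subsetneq b).
\]

A \emph{face} is a set of $r-1$ agents. A \emph{probe} for $b$ is a
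function $A_\psi:=E[\psi(O_{b,j})\mid Z_b]$ with $\psi$ bounded and
measurable. Its counterpart in the rival is
$A'_\psi:=E[\psi(O'_{b,j})\mid\F_b]$. Both are bounded, and neither depends
on the choice of $j\notin b$. The probes form a linear space that contains
all bounded functions of the covariates of $b$. A function $\phi(Z_b)$ is
orthogonal to all probes exactly when $E[\phi(Z_b)\mid O_{b,j}]=0$. Thus
Assumption~\ref{as:complete} says that the probes are dense in $L^2(Z_b)$
for $|b|\in\{r-1,2r-3\}$.

For $k\ge1$, take $2k$ distinct agents $a_0,a_1$, $a\in[k]$. Each
$\omega\in\{0,1\}^k$ defines a \emph{cell}
$(1_{\omega_1},\dots,k_{\omega_k})$. For a bounded function $R$ of
$(\alpha_C)_{C\subseteq[k]}$, let $R_\omega$ be the same function evaluated
on that cell. With $q:=2^k$, the box seminorm is
\[
\boxn R:=\Bigl(E\prod_\omega R_\omega\Bigr)^{1/q}.
\]
The same definition applies to functions of the primitives of the model.

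\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Three lemmas}

\begin{lemma}[Transfer of moments]\label{lem:transfer}
Let $G$ be a bounded function of the data on a finite set $c$ of agents,
and let $G'$ be the same function of the rival's data. Let $A_{\psi_l}$ be
a probe for $b_l\subseteq c$, $l=1,\dots,s$. If $|c|+s\le p^*$, then
\[
E\Bigl[G\prod_lA_{\psi_l}\Bigr]=E\Bigl[G'\prod_lA'_{\psi_l}\Bigr].
\]
\end{lemma}

\begin{proof}
Take distinct agents $j_1,\dots,j_s$ outside $c$. Apart from variables in
$\F_{b_l}$, the vector $O'_{b_l,j_l}$ involves only those $\alpha_C$ with
$j_l\in C\subseteq b_l\cup\{j_l\}$. These collections are disjoint. Given
$\F_c$, the variables $\psi_l(O'_{b_l,j_l})$ are therefore independent with
means $A'_{\psi_l}$, and the right side equals
$E[G'\prod_l\psi_l(O'_{b_l,j_l})]$. The same reasoning applies to the left
side. The resulting expectations involve $|c|+s$ agents, so they are equal.
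\end{proof}

\begin{lemma}[Multiplicative isometries]\label{lem:iso}
Let $Z$ take values in a standard Borel space, and let $T$ be a linear
isometry from $L^2(Z)$ into the $L^2$ space of another probability space.
Suppose $T1=1$ and $T(\phi\chi)=T\phi\,T\chi$ for bounded $\phi,\chi$. Then
there is a random element $Z'$ with the law of $Z$ such that
$T\phi=\phi(Z')$ for all $\phi$.
\end{lemma}

\begin{proof}
Identify the state space with a Borel subset of $[0,1]$, and put $Z':=TZ$.
Then $T(Z^n)=(Z')^n$, and so $E(Z')^n=\langle T(Z^n),T1\rangle=EZ^n$ for all
$n$. A law on $[0,1]$ is determined by its moments among all laws on
$\mathbb R$. Hence $Z'$ has the law of $Z$. The isometries $T$ and
$\phi\mapsto\phi(Z')$ agree on polynomials, which are dense.
\end{proof}

The last lemma collects standard properties of box seminorms
\citep{gowers2007,hatami2010}. I include the proof because of the
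aggregate variable $\alpha_\varnothing$ and the top-level shock.

\begin{lemma}[Box seminorms]\label{lem:box}
Let all functions be bounded and $\F_{[k]}$-measurable.
\begin{enumerate}[label=(\roman*)]
\item For any family $(R^\omega)$,
$|E\prod_\omega R^\omega_\omega|\le\prod_\omega\boxn{R^\omega}$.
\item If $\boxn R=0$, then $E[R\mid\partial\F_{[k]}]=0$.
\item If $\boxn R=\boxn S=\lambda$ and
$E[R_0\prod_{\omega\ne0}S_\omega]=\lambda^q$, then $\boxn{R-S}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the $\alpha_C$ for which $C$ contains neither $1_0$ nor
$1_1$. The products over $\omega_1=0$ and over $\omega_1=1$ are then
independent. Let $P_0$ and $P_1$ be their conditional means, so that the
expectation is $EP_0P_1\le(EP_0^2)^{1/2}(EP_1^2)^{1/2}$ in absolute value.
Each $EP_c^2$ is an expectation of the original form, in which both halves
use the functions of half $c$. This shows that $E\prod_\omega R_\omega\ge0$,
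and repeating the step in the other coordinates gives (i).

(ii) For $a\in[k]$, let $\phi_a$ be bounded and
$\F_{[k]\setminus\{a\}}$-measurable. Apply (i) with $R$ at $\omega=0$, with
$\phi_a$ at the $a$th unit vector, and with $1$ elsewhere. Since $\phi_a$
does not involve agent $a$, this gives $E[R\prod_a\phi_a]=0$. Such products
span a dense subspace of $L^2(\partial\F_{[k]})$.

(iii) Expand $\boxn{R+S}^q+\boxn{R-S}^q$. Terms with an odd number of
factors $S$ cancel. Each of the other $2^{q-1}$ terms appears twice and is
at most $\lambda^q$ by (i). Hence
\[
\boxn{R+S}^q+\boxn{R-S}^q\le(2\lambda)^q.
\]
This settles the case $\lambda=0$. Otherwise, (i) gives
$2\lambda^q=E[(R+S)_0\prod_{\omega\ne0}S_\omega]\le\boxn{R+S}\lambda^{q-1}$.
So $\boxn{R+S}\ge2\lambda$, and the claim follows.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a rival.

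\emph{Step 1: isometries.} Let $|b|\in\{r-1,2r-3\}$, so that
$|b|+3\le p^*$. By Lemma~\ref{lem:transfer} with $s=2$, the map
$A_\psi\mapsto A'_\psi$ is well defined and preserves inner products. By
completeness it extends to a linear isometry
\[
T_b:L^2(Z_b)\to L^2(\F_b),\qquad T_b1=1.
\]
Lemma~\ref{lem:transfer} and continuity give two identities. For two such
sets with $|b\cup\tilde b|+2\le p^*$,
\begin{equation}\label{eq:two}
E[T_b\phi\;T_{\tilde b}\tilde\phi]=E[\phi(Z_b)\tilde\phi(Z_{\tilde b})]
\qquad\text{for all }\phi\in L^2(Z_b),\ \tilde\phi\in L^2(Z_{\tilde b}).
\end{equation}
For a probe $\chi$, both $\chi$ and $T_b\chi$ are bounded, and so
\begin{equation}\label{eq:three}
E[T_b\eta\;T_b\phi\;T_b\chi]=E[\eta\phi\chi]
\qquad\text{for all }\eta,\phi\in L^2(Z_b).
\end{equation}
For bounded $\phi$ and a probe $\chi$, expand the square and apply
\eqref{eq:three} with $\eta=\phi\chi$ to obtain
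\begin{equation}\label{eq:defect}
E\bigl[(T_b(\phi\chi)-T_b\phi\,T_b\chi)^2\bigr]
=E[(T_b\phi)^2(T_b\chi)^2]-E[\phi^2\chi^2].
\end{equation}

\emph{Step 2: a copy on each face.} Let $f$ be a face. If $\phi$ and
$\chi$ are probes for $f$, the right side of \eqref{eq:defect} is zero by
Lemma~\ref{lem:transfer} with $s=4$. This is where $r+3\le p^*$ is used.
So $T_f(\phi\chi)=T_f\phi\,T_f\chi$ for probes. For a fixed probe $\chi$,
both sides are $L^2$-continuous in $\phi$, so the identity holds for all
$\phi\in L^2(Z_f)$. For a fixed bounded $\phi$, both sides are continuous
in $\chi$ as maps from $L^2$ to $L^1$, so it holds for all $\chi$.
Lemma~\ref{lem:iso} yields an $\F_f$-measurable $Z'_f$, with the law of
$Z_f$, such that $T_f\phi=\phi(Z'_f)$. Bounded functions of the covariates
are probes, so the covariate components of $Z'_f$ are the $X'_i$, $i\in f$.

\emph{Step 3: the copies agree.} Let $f,\tilde f$ be faces with
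$|f\cup\tilde f|=r$, let $\varnothing\ne B\subseteq f\cap\tilde f$, and let
$\phi$ be a bounded function of $V_B$. By \eqref{eq:two},
$E[T_f\phi\,T_{\tilde f}\phi]=E\phi^2$, and therefore
$T_f\phi=T_{\tilde f}\phi$. So $Z'_f$ and $Z'_{\tilde f}$ have the same
$B$-component a.s. Any two faces containing $B$ are joined by a chain of
such pairs, obtained by exchanging one agent outside $B$ at a time. There
is thus a single variable $V'_B$ for each $B$ with $1\le|B|<r$. Define
$Z'_b$ from these variables, for every finite $b$.

Choose two faces whose intersection is $B$. Their $\sigma$-fields are
independent given $\F_B$, and $V'_B$ is measurable with respect to each of
them. Hence $V'_B$ is a.s.\ $\F_B$-measurable. The construction commutes
with permutations of the agents. So $V'_B$ is a.s.\ the same function of
$(\alpha_C)_{C\subseteq B}$ for all $B$ of a given size, in whatever order
the agents of $B$ are listed.

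\emph{Step 4: larger groups.} I claim that for $|b|=2r-3$,
\begin{equation}\label{eq:large}
T_b\phi=\phi(Z'_b)\qquad\text{for all }\phi\in L^2(Z_b).
\end{equation}
For $r=2$ this is Step 2. Let $r\ge3$, and let $f\subset b$ be a face. A
probe for $f$ is also a probe for $b$, with the same counterpart in the
rival. So $T_b$ extends $T_f$. If $\phi$ is a bounded function of $Z_f$,
Step 2 gives $(T_b\phi)^2=T_b(\phi^2)$. For a probe $\chi$ for $b$,
identity \eqref{eq:three} then gives
\[
E[(T_b\phi)^2(T_b\chi)^2]=E[T_b(\phi^2)\,T_b\chi\,T_b\chi]=E[\phi^2\chi^2].
\]
A fourth probing agent is not needed here. By \eqref{eq:defect},
$T_b(\phi\chi)=\phi(Z'_f)\,T_b\chi$, and this extends to all
$\chi\in L^2(Z_b)$ by continuity. Taking the faces of $b$ one at a time,
\[
T_b\prod_{f\subset b}\phi_f=\prod_{f\subset b}\phi_f(Z'_f)
\]
for bounded functions $\phi_f$ of $Z_f$. Since $T_b$ preserves means,
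$Z'_b$ has the law of $Z_b$. These products span a dense subspace of
$L^2(Z_b)$, which proves \eqref{eq:large}.

\emph{Step 5: independence.} Let $1\le k\le r-1$, and let $\phi$ be bounded
with $E\phi(V_{[k]})=0$. Consider the $2k$ agents that define the box
seminorm, together with $2(r-1-k)$ further agents. Let $b$ be this set
without $1_1$, and let $\tilde b$ be this set without $1_0$. Both have size
$2r-3$, and their union has size $2r-2$. The cells with $\omega_1=0$ lie in
$b$, and the others lie in $\tilde b$. Apply \eqref{eq:two} and
\eqref{eq:large} to the products over these two halves. This gives
\[
\boxn{\phi(V'_{[k]})}^q=\boxn{\phi(V_{[k]})}^q=0,
\]
because in the model different cells carry independent variables. By
Lemma~\ref{lem:box}(ii), $E[\phi(V'_{[k]})\mid\partial\F_{[k]}]=0$. Thus
each $V'_B$ is independent of $\partial\F_B$ and has the law of $V_B$.

Since $V'_B$ is a function of $\alpha_B$ and of variables in
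$\partial\F_B$, it is in fact independent of $(\alpha_C)_{C\ne B}$. Among
finitely many sets listed in order of increasing size, no variable that
precedes $V'_B$ involves $\alpha_B$. Nor does $\F_e$ involve $\alpha_B$ if
$B\not\subseteq e$. Two facts follow:
\begin{enumerate}[label=(\alph*)]
\item $(V'_B)_{1\le|B|<r}$ has the joint law of $(V_B)_{1\le|B|<r}$;
\item for every finite $e$, $(V'_B:B\not\subseteq e)$ is independent of
$\F_e$.
\end{enumerate}

\emph{Step 6: the outcomes.} Let $e=[r]$, and let $G$ be a bounded function
of the outcomes on all orderings of $e$. Write
$S:=E[G\mid Z_e]=\sigma(Z_e)$ for a bounded function $\sigma$, and put
$S':=\sigma(Z'_e)$. Apply Lemma~\ref{lem:transfer} with one probe for each
of the $r$ faces of $e$, which uses $2r$ agents. This gives
\[
E\Bigl[G'\prod_{f\subset e}\phi_f(Z'_f)\Bigr]
=E\Bigl[G\prod_{f\subset e}\phi_f(Z_f)\Bigr]
\]
when the $\phi_f$ are probes. Replace them by arbitrary bounded functions
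one at a time. At each replacement the other factors are bounded, so
$L^2$-continuity applies. Together with (a), this shows that
\begin{equation}\label{eq:projection}
E[G'\mid Z'_e]=S'.
\end{equation}

Next,
\[
\boxn{G'}=\boxn G=\boxn S=\boxn{S'}=:\lambda.
\]
The first equality holds because $2r\le p^*$. The second holds because
different cells have independent top-level shocks, and the third follows
from (a). Identify $e$ with the cell $\omega=0$. By (b), the variable
$\mathcal D:=E[\prod_{\omega\ne0}S'_\omega\mid\F_e]$ is a function of
$Z'_e$. Hence \eqref{eq:projection} gives
\[
E\Bigl[G'_0\prod_{\omega\ne0}S'_\omega\Bigr]
=E[G'\mathcal D]=E[S'\mathcal D]=\lambda^q.
\]
Parts (iii) and (ii) of Lemma~\ref{lem:box} now show that
$E[G'\mid\partial\F_e]=S'$.

Finally, condition on all $\alpha_C$ with $|C|<r$. The rival's outcomes on
distinct sets $e$ of size $r$ are then independent. Since $G$ was
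arbitrary, the conditional law of the outcomes on $e$ is the model's
conditional law given $Z_e$, evaluated at $Z'_e$. The model has the same
description with $Z_e$ in place of $Z'_e$. By (a), and because $X'_i$ is
the covariate component of $V'_{\{i\}}$, the two arrays have the same law.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\begin{proof}
Fix a finite set $b$ with $|b|\ge r-1$. The law of $Z_b$ does not depend on
$W$. For bounded $\phi$ and $\varepsilon>0$, let
$\mathcal U(\phi,\varepsilon)$ be the set of $W\in\mathcal W$ that have a
probe at $L^2$-distance less than $\varepsilon$ from $\phi$. It is open,
since for fixed $\psi$ the probe $A_\psi$ is continuous in $W$ for the
supremum norm. Completeness holds on the intersection of these sets over a
countable dense family of $\phi$, over $\varepsilon=1/n$, and over the two
sizes of $b$. It remains to show that $\mathcal U(\phi,\varepsilon)$ is
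dense. Invariant polynomials are dense in $\mathcal W$, so I fix such a
polynomial $W_0$ and perturb it.

\emph{Step 1: approximating $\phi$.} Call a polynomial $P(z_f)$ symmetric
if it is invariant under permutations of the agents of the face $f$. It can
then be evaluated on any face. Put
$P^\otimes(z_b):=\prod_{f\subseteq b}P(z_f)$, the product being over faces.
Finite sums
\[
\Phi(z_b)=\sum_ic_i(x_b)\,P_i^\otimes(z_b),
\]
with polynomials $c_i$ in the covariates and symmetric $P_i$, form an
algebra that contains the constants.

This algebra separates points at which the agents have distinct
covariates. Indeed, let $z_b\ne\tilde z_b$ be two such points. If their
covariates differ, some $c_i$ separates them. Otherwise
$z_f\ne\tilde z_f$ for some face $f$. Because the covariates are distinct,
$\tilde z_f$ is not a permutation of $z_{f'}$ for any face
$f'\subseteq b$. Invariant polynomials separate the orbits of a finite
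group, so some symmetric $P$ is $0$ at $\tilde z_f$ and $1$ at every
$z_{f'}$. Then $P^\otimes(\tilde z_b)=0$ and $P^\otimes(z_b)=1$.

The covariates are distinct a.s., and a countable subfamily, with rational
coefficients, also separates these points. The algebra therefore generates
the Borel $\sigma$-field up to null sets, and it is dense in $L^2(Z_b)$.
Fix $\Phi$ within $\varepsilon/2$ of $\phi$. Let $\mathcal S$ be the span of
$1$ and the $P_i$ that appear in $\Phi$.

\emph{Step 2: a finite-dimensional space.} For $y\in[0,1]^{d_X}$ and
$P\in\mathcal S$, define
\[
\Theta(y,P)(z_b):=E\Bigl[\prod_{f\subseteq b}
\bigl(W_0(Z_{f\cup\{j\}})+P(z_f)\bigr)\Bigm|Z_b=z_b,\ X_j=y\Bigr].
\]
This is a polynomial in $(y,P,z_b)$. So the functions $\Theta(y,P)$ span a
space $\mathcal V$ of some finite dimension $M$. For $P\in\mathcal S$, the
function $P^\otimes$ is the leading coefficient of
$t\mapsto\Theta(y,tP)$, and hence it lies in $\mathcal V$.

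Choose $M$ distinct points in the support of $X_i$. Around them take smooth
functions $\eta_l$, $l\in[M]$, with disjoint supports, such that $\eta_l=1$
on an open neighborhood $\mathcal O_l$ of the $l$th point. Let
$\mathcal E$ be the event that no agent in $b$ has its covariate in any of
these supports. Since $X_i$ has a density, the supports can be made so
small that $\|\Phi-\mathbf1_{\mathcal E}\Phi\|_2<\varepsilon/2$.

Let $\mathcal N$ be any neighborhood of $0$ in $\mathcal S$. There are
$y_l\in\mathcal O_l$ in the support of $X_i$, and $P_l\in\mathcal N$, such
that the $\Theta(y_l,P_l)$ form a basis of $\mathcal V$. To see this,
suppose the first $l-1$ have been chosen. Take a nonzero linear functional
on $\mathcal V$ that vanishes on them. Its composition with $\Theta$ is a
nonzero polynomial in $(y,P)$. The admissible pairs $(y_l,P_l)$ have
positive Lebesgue measure, so the polynomial is nonzero at one of them.

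\emph{Step 3: the perturbation.} Define
\[
W(z_e):=W_0(z_e)+\sum_{a\in e}\sum_{l=1}^M\eta_l(x_a)\,P_l(z_{e\setminus\{a\}}).
\]
This function is permutation-invariant. The $\eta_l$ were fixed before
$\mathcal N$, so shrinking $\mathcal N$ makes $W$ as close to $W_0$ in
$\mathcal W$ as desired. Under $W$, on the event $\mathcal E$ and for
$y\in\mathcal O_l$,
\[
E\Bigl[\prod_{f\subseteq b}Y_{f\cup\{j\}}\Bigm|Z_b,\ X_j=y\Bigr]
=\Theta(y,P_l)(Z_b).
\]
Let $I$ be a small ball around $y_l$, let $c$ be bounded, and take
\[
\psi=\mathbf1_{\mathcal E}\,c(X_b)\,
\frac{\mathbf1\{X_j\in I\}}{P(X_j\in I)}\prod_{f\subseteq b}Y_{f\cup\{j\}}.
\]
As $I$ shrinks, $A_\psi$ converges uniformly to
$\mathbf1_{\mathcal E}\,c(X_b)\,\Theta(y_l,P_l)$. Each $P_i^\otimes$ is a
linear combination of the $\Theta(y_l,P_l)$, so $\mathbf1_{\mathcal E}\Phi$
is a limit of probes. Its distance from $\phi$ is less than $\varepsilon$,
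and hence $W\in\mathcal U(\phi,\varepsilon)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

With binary outcomes, $Q_p$ is determined by the covariate distribution and
by the conditional means, given the covariates, of $\prod_{e\in F}Y_e$.
Here $F$ ranges over families of $r$-subsets of $[p]$.

\subsection{Part (i)}

\begin{proof}
Give each agent a uniform color in $[r]$, and each face $f$ a uniform sign
$s_f\in\{-1,1\}$. All of these are independent of each other and of the
primitives. Call $e$ \emph{rainbow} if its agents have distinct colors. Let
the rival use the probability
\[
W'_e:=W(Z_e)+c\,\mathbf1\{e\text{ is rainbow}\}\prod_{f\subset e}s_f
\in[0,1].
\]
Expand $\prod_{e\in F}W'_e$ according to the subfamily $F_0\subseteq F$ on
which the second summand is chosen. The term for $F_0$ has mean zero unless
every face lies in an even number of members of $F_0$, and unless some
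coloring makes all of them rainbow.

Suppose a nonempty $F_0$ meets both conditions, fix such a coloring, and
take $e\in F_0$. For each $a\in e$, the face $e\setminus\{a\}$ lies in a
second member of $F_0$. That member contains an agent outside $e$ with the
color of $a$. These $r$ agents are distinct, so $F_0$ covers at least $2r$
agents. On $2r-1$ agents only $F_0=\varnothing$ contributes, and the rival
agrees with the model.

Now let $F$ consist of the $2^r$ cells on $2r$ agents. Every term in the
expansion has nonnegative mean, and the term $F_0=F$ has positive mean. So
the rival differs from the model on $2r$ agents.
\end{proof}

\subsection{Part (ii)}

\begin{proof}
Write $g$ for $W$, and put $\varepsilon:=c/4$. Give agent $i$ a second
latent variable $\tilde U_i$ that is independent of $U_i$ and has the same
law, conditionally on $X_i$. Give it also an independent
$t_i\in\{-\varepsilon,\varepsilon\}$ with
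$P(t_i=\varepsilon)=(1+\varepsilon)/2$. Then $s_i:=t_i(1-t_i)$ has mean
zero and is never zero. Define a signed measure of total mass one, and a
link probability, by
\[
\nu_i:=(1-t_i)\delta_{U_i}+t_i\delta_{\tilde U_i},
\qquad
g'_{ij}:=\iint g((X_i,u),(X_j,v))\,\nu_i(du)\,\nu_j(dv).
\]
Since $|g'_{ij}-g(\Xi_i,\Xi_j)|\le2\varepsilon+2\varepsilon^2\le c$, this
defines a model of the form \eqref{eq:binary}.

I claim that, for $k\le3$ and bounded $\phi_1,\dots,\phi_k$,
\begin{equation}\label{eq:match}
E\Bigl[\prod_{l=1}^k\nu_i(\phi_l)\Bigm|X_i\Bigr]
=E\Bigl[\prod_{l=1}^k\phi_l(U_i)\Bigm|X_i\Bigr].
\end{equation}
Because $\nu_i$ has mass one, multilinearity reduces the claim to functions
with conditional mean zero. For $k=1$ both sides then vanish. For $k=2,3$,
each term that involves both $U_i$ and $\tilde U_i$ has one of them in a
single factor, and so has mean zero. The remaining terms multiply the right
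side by $E[(1-t_i)^k+t_i^k]=1-kEs_i=1$. This proves \eqref{eq:match}.

The $\nu_i$ are independent given the covariates, and an agent of degree
$k$ in a graph $F$ enters $\prod_{ij\in F}g'_{ij}$ through
$\nu_i^{\otimes k}$. By \eqref{eq:match}, the conditional mean of this
product equals that of $\prod_{ij\in F}g(\Xi_i,\Xi_j)$ whenever $F$ has
maximum degree at most three. Every graph on four agents qualifies, so the
rival has law $Q_4$.

By the hypothesis on the profile, there is a bounded $\psi$ for which
$E[D_{12}\psi(X_2)\mid\Xi_1]$ is not a function of $X_1$. Write this
conditional mean as $m(X_1)+\phi(\Xi_1)$ with $E[\phi\mid X_1]=0$, and put
$m_k:=E[\phi^k\mid X_1]$. The statistic
$\prod_{j=2}^5(D_{1j}\psi(X_j)-m(X_1))$ has mean $Em_4$ in the model. In
the rival, using $(1-t_1)^4+t_1^4=1-4s_1+2s_1^2$, its mean is
\[
E\bigl[\nu_1(\phi(X_1,\cdot))^4\bigr]
=Em_4+E[s_1^2]\;E[2m_4+6m_2^2]>Em_4.
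\]
So the two differ on five agents.
\end{proof}

\section{Proofs for Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Otherwise there is a sequence of exchangeable arrays, with sizes tending to
infinity, whose $p^*$-agent laws converge to $Q_{p^*}$ while their
$p$-agent laws stay at distance at least $\varepsilon$ from $Q_p$. The law
of each single covariate and each single outcome converges, so the
$n$-agent laws are tight for every $n$. Along a diagonal subsequence they
all converge. The limits are consistent and permutation-invariant, so they
define an infinite exchangeable array. This array has law $Q_{p^*}$ on
$p^*$ agents but not law $Q_p$ on $p$ agents, which contradicts
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trees}]
Mark the second model with tildes. In this setting a probe has the form
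$E[\psi_0(X_1,X_2)+\psi_1(X_1,X_2)g(\Xi_1,\Xi_2)\mid\Xi_1]$. Moments of up
to three probes of one agent are determined by the covariate distribution
and by stars with at most three leaves. So the map that sends each probe to
its counterpart extends to an isometry $T:L^2(\Xi)\to L^2(\tilde\Xi)$
satisfying \eqref{eq:three}. It is onto, since the second model is also
complete.

For probes $\phi$ and $\chi$, identity \eqref{eq:three} says that
$T(\phi\chi)-T\phi\,T\chi$ is orthogonal to the range of $T$, so it is
zero. As in Step 2 of Appendix~\ref{app:main}, $T\phi=\phi(\Xi')$ for a
function $\Xi'$ of $\tilde\Xi$ that has the law of $\Xi$ and the same
covariate as $\tilde\Xi$. Paths with at most three links give, for all
probes $\phi$ and $\chi$,
\[
E[\tilde g(\tilde\Xi_1,\tilde\Xi_2)\phi(\Xi'_1)\chi(\Xi'_2)]
=E[g(\Xi_1,\Xi_2)\phi(\Xi_1)\chi(\Xi_2)]
=E[g(\Xi'_1,\Xi'_2)\phi(\Xi'_1)\chi(\Xi'_2)].
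\]
Since $T$ is onto, the products $\phi(\Xi_1')\chi(\Xi_2')$ span a dense
subspace of $L^2(\tilde\Xi_1,\tilde\Xi_2)$. Hence
$\tilde g(\tilde\Xi_1,\tilde\Xi_2)=g(\Xi'_1,\Xi'_2)$ a.s., and all $t_F$
agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $d:=d_X$ and $\rho:=\rho_N$. Below, $C$ is a constant that is uniform
under Assumption~\ref{as:block}.

\emph{Moments.} Form four disjoint groups $G_1,\dots,G_4$ of
$n:=\lfloor N/4\rfloor$ agents. Let $\kappa$ be a bounded, compactly
supported kernel that integrates to one and whose moments of positive order
less than $\beta$ vanish. Put $h:=\epsilon_N^{1/\beta}$ and
\[
\kappa_i^a:=h^{-d}\kappa\Bigl(\frac{X_i-w_a}{h}\Bigr),
\qquad
J_i^c:=\frac1{n\rho}\sum_{j\in G_c}D_{ij}\,\zeta(X_j).
\]
For $s=2,3$ and $a\ne b$, define
\[
\hat M_s^a:=\frac1n\sum_{i\in G_1}\kappa_i^a\,J_i^2\otimes\dots\otimes J_i^{s+1},
\qquad
\hat M^{ab}:=\frac1{n^2\rho}\sum_{i\in G_1}\sum_{j\in G_2}
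\kappa_i^a\kappa_j^bD_{ij}\,J_i^3\otimes J_j^4.
\]
Let $\lambda_k^a:=f_X(w_a)\pi_k(w_a)$ and $\mu_k^a:=\mu_k(w_a)$. The
functions $\mu_k$ and the products below have bounded H\"older norms of
order $\beta$. By Taylor's theorem, the means of these statistics are
within $Ch^\beta$ of
\[
M_s^a:=\sum_k\lambda_k^a(\mu_k^a)^{\otimes s},
\qquad
M^{ab}:=\sum_{k,l}\lambda_k^a\lambda_l^b\,g_{kl}(w_a,w_b)\,\mu_k^a\otimes\mu_l^b.
\]

Each statistic is an average over copies of a tree whose positions are
filled from different groups. Consider pairs of copies that share exactly a
nonempty set $A$ of positions. Suppose $A$ spans $e(A)$ links and contains
$v(A)$ positions that carry a kernel weight. These pairs contribute at most
$Cn^{-|A|}\rho^{-e(A)}h^{-d\,v(A)}$ to the variance. Now $e(A)\le|A|-1$ and
$n\rho\ge1/8$, and $v(A)=2$ implies $e(A)\ge1$. The variance is therefore
at most
\[
C\bigl((Nh^d)^{-1}+(N^2\rho h^{2d})^{-1}\bigr)\le C\epsilon_N^2.
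\]
So every estimated moment has error $O_p(\epsilon_N)$.

\emph{Inversion.} Fix $a$ and drop it from the notation. The parameter
$(\lambda_k,\mu_k)_k$ lies in a known compact set on which the $\lambda_k$
are positive and the $\mu_k$ are linearly independent. On this set,
$(M_2,M_3)$ determines the parameter up to relabeling. Indeed, contract
$M_3$ with a generic vector $v$ and multiply by the pseudoinverse of $M_2$.
The resulting matrix has eigenvectors $\mu_k$ with distinct nonzero
eigenvalues $v'\mu_k$. This gives the $\mu_k$, and $M_2$ then gives the
$\lambda_k$.

The differential of the moment map is also injective. Choose a basis whose
first $K$ vectors are the $\mu_k$, and suppose
$(\dot\lambda,\dot\mu)$ lies in its kernel. For $l\ne k$, the entry
$(k,k,l)$ of $\dot M_3$ is $\lambda_k\dot\mu_{k,l}$, so $\dot\mu_{k,l}=0$.
The diagonal entries of $\dot M_2$ and $\dot M_3$ are
$\dot\lambda_k+2\lambda_k\dot\mu_{k,k}$ and
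$\dot\lambda_k+3\lambda_k\dot\mu_{k,k}$, so the remaining coordinates vanish
too. By compactness, the inverse map is Lipschitz up to relabeling.

A minimum distance fit to $(\hat M_2,\hat M_3)$ over the compact set
therefore has error $O_p(\epsilon_N)$. Set
$\hat\pi_k:=\hat\lambda_k/\sum_l\hat\lambda_l$. To estimate
$(g_{kl}(w_a,w_b))_{k,l}$, multiply $\hat M^{ab}$ on the left by the
pseudoinverse of the matrix with columns $\hat\lambda_k^a\hat\mu_k^a$, and
on the right by the transpose of the corresponding pseudoinverse at $w_b$.
These operations are Lipschitz on the compact set, which proves the upper
bound.

\emph{Lower bound.} Start from the model in the statement, and reveal the
types. Let $\varphi\ge0$ be smooth and compactly supported, with
$\varphi(0)=1$, and write $\varphi_a(x):=\varphi((x-w_a)/h)$. Let $c>0$ be
small.

First take $h=N^{-1/(2\beta+d)}$. Add $ch^\beta\varphi_1$ to a share
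$\pi_k$ that is largest at $w_1$, and subtract it from another share. This
changes $\max_k\pi_k(w_1)$ by $ch^\beta$. The Kullback--Leibler divergence
between the two distributions of the data is at most
$Cc^2Nh^{d+2\beta}=Cc^2$.

Next take $h=(N^2\rho)^{-1/(2\beta+2d)}$, and add
$ch^\beta(\varphi_1(x)\varphi_2(x')+\varphi_2(x)\varphi_1(x'))$ to every
$g_{kl}$. This changes $\sum_{k,l}g_{kl}(w_1,w_2)$ by at least $ch^\beta$.
The divergence is at most $Cc^2N^2\rho h^{2d+2\beta}=Cc^2$.

For small $c$ and large $N$, both perturbed models satisfy
Assumption~\ref{as:block}. The two functionals do not depend on how the
types are labeled. By Le Cam's two-point inequality, every estimator has
error at least a constant multiple of each term of $\epsilon_N$, with
probability bounded away from zero under one of the models.
\end{proof}

\end{document}
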